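\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Full Rank from Dependent Collisions:\\
Optimal Table Complexity for Sparse + Low-Rank Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a hashed sparse branch to a rank-$r$ attention branch can restore full
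rank. The existing guarantee, due to Heidari, Rahimi and Moon, assumes that
query--key pairs collide independently and that both branches have generic
entries. An attention layer satisfies neither assumption by construction, and
the bound can fail when hyperplanes are shared. We prove a guarantee that needs
neither. Suppose one hash table matches, in expectation, a fraction $\kappa$ of
the shorter side of every Hall rectangle. Then
$O(\kappa^{-2}\log(en/(r+1)))$ tables give full rank on $n$ tokens, whatever
the dependence inside a table. A Gaussian tensor construction shows that this
is optimal up to an absolute constant for all small $\kappa$ and $r/n$, as
$n\to\infty$. Independent collisions need only $\kappa^{-1}$ in place of
$\kappa^{-2}$. We also compute the rank of the normalized and gated operator for
almost every input, give an explicit bound for hyperplane hashing, and lower the
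leading constant in the independent model from $8$ to the optimal value $1$.
\end{abstract}

\section{Introduction}

Attention on $n$ tokens is governed by the matrix
$M^\star_{ij}=\exp(Q_i^\top K_j)$, which is too expensive to form for long
inputs. Hybrid methods replace it by $S_\Omega+BA$, where $S_\Omega$ keeps the
entries in a hashed support $\Omega$ and $BA$ has rank at most $r$
\citep{chen,elsaa}. The second term alone annihilates at least $n-r$ directions.
It is natural to ask how much hashing is needed to recover all of them.

\citet[Theorem~4.6]{elsaa} address this question for their architecture ELSAA.
If pairs enter $\Omega$ independently with probabilities $q_{ij}$, and if
$S_\Omega$, $B$ and $A$ are generic, they prove
\begin{equation}\label{eq:old}
\Pb[\rank(S_\Omega+BA)<n]\le\Delta_r
:=\sum_{|I|+|U|>n+r}e^{-\Lambda(I,U)},
\qquad \Lambda(I,U):=\sum_{i\in I,\,j\in U}q_{ij}.
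\end{equation}
They point out that independence is an idealization, since one hash function
serves all pairs. The difference matters. There are inputs for which
$\Delta_r\to0$ although hyperplane hashing returns an empty support with
probability tending to one (Remark~\ref{rem:clusters}). Inserting the true
probabilities into the union bound helps little: there can be exponentially many
rectangles, and a table may miss all of them with constant probability.
Genericity is a second gap, since both branches are functions of the same $Q,K$.

We make three contributions. First, we prove a full-rank theorem for arbitrary
dependence inside a table. It uses the same rectangles as \eqref{eq:old}, but
measures each by its expected maximum matching. The number of tables depends on
$n$ only through $n/(r+1)$, and we prove a matching lower bound. Second, we
replace the genericity assumption by an exact rank formula that covers the
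exponential kernel, RACE features, normalization and learned gates. Third, we
derive explicit bounds for shared hyperplanes and for the original independent
model, and show that both are sharp in the senses stated below.

\section{Related Work}

\paragraph{Rank of sparse plus low-rank matrices.}
The closest work is \citet{elsaa}, from which we take the question and the
reduction to matching deficiency. The rank of a constant matrix plus a matrix of
algebraically independent entries is classical \citep{hartfiel,murota}. Our
addition is that attention matrices are of this form for almost every input.

\paragraph{Matchings in random graphs.}
Union bounds over Hall obstructions go back to \citet{er}. Independent sampling
from a host graph is studied by \citet{gkk}, \citet{gls} and \citet{abv}.
Thresholds are also known for particular dependent models, such as random
intersection graphs \citep{ryb}. These arguments use independence across edges
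or vertices, while we have it only across tables. In this respect our setting
resembles the theorem of \citet{ar} on random Cayley graphs, where the number of
samples grows like $\log n$.

\paragraph{Load balancing and Cheeger inequalities.}
Our potential is a version of the minimum-norm decomposition of
\citet{fujishige}. Tracking a quadratic potential along random matchings is
standard for gossip and load balancing \citep{boyd,ss}. Measuring a cut by its
maximum matching, and the resulting Cheeger inequality, are due to \citet{otz}.
Lemma~\ref{lem:coarea} and the first half of Lemma~\ref{lem:cheeger} adapt their
idea to Hall rectangles. To our knowledge, the cubic inequality in that lemma
and the lower-bound construction are new.

\section{Methodology}

We consider one head, with $Q,K\in\R^{n\times d_h}$ and any $d_h\ge1$. The
scale $d_h^{-1/2}$ is absorbed into $Q$. Throughout, $0\le r<n$ and $R:=r+1$.

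\subsection{Low-rank branch: arbitrary features}

Let $B=B(Q)\in\R^{n\times r}$ and $A=A(K)\in\R^{r\times n}$ be Borel functions.
We condition on any internal randomness of this branch. The branch has
\emph{full spark} if any $r$ rows of $B$, and any $r$ columns of $A$, are
linearly independent. The main example is RACE \citep{race}, as used in ELSAA:
\[
(BA)_{ij}=\frac1{L_0}\sum_{\ell=1}^{L_0}
\langle\phi^{(\ell)}(Q_i),\phi^{(\ell)}(K_j)\rangle,\qquad
\phi^{(\ell)}(x)=\operatorname{softmax}_{v\in\{\pm1\}^{\gamma_0}}
\bigl(\beta\,v^\top\tanh(W^{(\ell)}x)\bigr).
\]
Here $\beta>0$ and the $W^{(\ell)}\in\R^{\gamma_0\times d_h}$ are independent
standard Gaussian matrices.

\subsection{Sparse branch: tables with dependent collisions}

Condition on $Q,K$. A \emph{table} is a random set $H\subseteq[n]\times[n]$ with
an arbitrary law. It is a \emph{hash table} if it consists of the query--key
pairs that share a bucket in a random partition of the $2n$ queries and keys.
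With independent copies $H_1,\dots,H_L$ of $H$, set
\[
\Omega:=H_1\cup\dots\cup H_L,\qquad S_\Omega:=\Omega\odot M^\star .
\]
The model behind \eqref{eq:old} is the case in which $H$ has independent entries
with probabilities $\pi_{ij}$, so that $q_{ij}=1-(1-\pi_{ij})^L$.

\subsection{The fused operator}

When $BA$ is entrywise nonnegative, we also study the matrix that ELSAA applies
to the values. Let $d_{\mathrm{sp},i}$ and $d_{\mathrm{lr},i}$ be the row sums
of $S_\Omega$ and $BA$. Let $g_{\mathrm{sp},i},g_{\mathrm{lr},i},\lambda_i$ be
positive Borel functions of $Q$, and let $\varepsilon>0$. This matrix is
\begin{equation}\label{eq:fused}
\widehat P_{ij}:=
\frac{g_{\mathrm{sp},i}\,d_{\mathrm{sp},i}}
{d_{\mathrm{sp},i}+\lambda_id_{\mathrm{lr},i}+\varepsilon}\cdot
\frac{(S_\Omega)_{ij}}{d_{\mathrm{sp},i}+\varepsilon}
+g_{\mathrm{lr},i}\frac{(BA)_{ij}}{d_{\mathrm{lr},i}+\varepsilon}.
\end{equation}
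Below, $\widehat M$ denotes either $S_\Omega+BA$ or $\widehat P$.

\section{A Rank View of Attention with Dependent Collisions}
\label{sec:rank}

View $\Omega$ as a bipartite graph between rows and columns. Write $\nu(\Omega)$
for its maximum matching size and $d(\Omega):=n-\nu(\Omega)$ for its deficiency.
By Hall's theorem,
\begin{equation}\label{eq:hall}
d(\Omega)=\max\{|I|+|U|-n:\ \Omega\cap(I\times U)=\emptyset\}.
\end{equation}

\begin{definition}[Hall conductance]
For $0\le s<n$, let $\mathcal R_s$ be the family of pairs $I,U\subseteq[n]$ with
$|I|+|U|>n+s$. Define
\[
\mu(I,U):=\E\,\nu\bigl(H\cap(I\times U)\bigr),\qquad
\kappa_s:=\min_{(I,U)\in\mathcal R_s}\frac{\mu(I,U)}{\min\{|I|,|U|\}}\in[0,1].
\]
\end{definition}

\begin{proposition}[Exact rank for almost every input]\label{prop:rank}
Fix the feature maps and the fusion parameters. There is a Lebesgue-null set
$\mathcal N$ such that, for all $(Q,K)\notin\mathcal N$ and all supports
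$\Omega$,
\begin{equation}\label{eq:exact}
n-\rank\widehat M=\max_{\Omega\cap(I\times U)=\emptyset}
\bigl(|I|+|U|-n-\rank(BA)_{I,U}\bigr).
\end{equation}
If the branch has full spark, then $\rank\widehat M=\min\{n,\nu(\Omega)+r\}$.
For almost every choice of hyperplanes, RACE has full spark at almost every
$(Q,K)$, with $r=1+L_0(2^{\gamma_0}-1)$.
\end{proposition}

One null set serves all supports, so $\Omega$ may depend on $Q,K$ in any way.

\begin{theorem}[Full rank from dependent collisions]\label{thm:main}
For every law of $H$, with $c=2^{-25}$,
\begin{equation}\label{eq:main}
\Pb[d(\Omega)>r]\le\min\Bigl\{
9\Bigl(\frac nR\Bigr)^{2}e^{-c\kappa_r^2L},\
\sum_{(I,U)\in\mathcal R_r}\Pb[H\cap(I\times U)=\emptyset]^L\Bigr\}.
\end{equation}
If $(Q,K)\notin\mathcal N$ and the low-rank branch has full spark, the left side
equals $\Pb[\rank\widehat M<n\mid Q,K]$.
\end{theorem}

The first term is the new estimate. The second is the union bound. It is at most
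$\Delta_r$ for independent entries, so \eqref{eq:main} recovers \eqref{eq:old}
under the assumptions made there. The next theorem shows that the first term has
the right form.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$\kappa,\alpha\in(0,c_0]$ and $\delta\in(0,1)$. For all sufficiently large $n$,
with $r=\lfloor\alpha n\rfloor$, there is a hash table with $\kappa_r\ge\kappa$
such that
\[
\Pb[d(\Omega)>r]\ge1-\delta
\qquad\text{whenever } L\le c_0\,\kappa^{-2}\log(1/\alpha).
\]
On this event, no matrix supported on $\Omega$ becomes invertible after adding a
matrix of rank at most $r$.
\end{theorem}

Appendix~\ref{app:upper} proves Proposition~\ref{prop:rank} and
Theorem~\ref{thm:main}. Appendix~\ref{app:lower} proves
Theorem~\ref{thm:lower}, and Appendix~\ref{app:cor} treats specific collision
models.

\section{Complexity of the Sparse Branch}

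\paragraph{Arbitrary tables.}
Failure probability $\delta$ is reached with
$L=O(\kappa_r^{-2}\log(en/(R\delta)))$. For constant $\delta$, tables with
independent entries need only $O(\kappa_r^{-1}\log(en/R))$
(Corollary~\ref{cor:indep}). Theorem~\ref{thm:lower} shows that the additional
factor $\kappa_r^{-1}$ is the true worst-case cost of dependence.

\paragraph{Shared hyperplanes.}
Corollary~\ref{cor:angular} gives the sufficient condition
$\omega L\ge8\log(n/R)+4\log(1/\delta)$, where $\omega$ is an explicit function
of the pairwise angles. For isotropic tokens with $d_h\gg\log^3n$, this gives
full rank with $O(n\log(en/(R\delta)))$ sparse entries in expectation.

\paragraph{Independent collisions.}
Assume $\Lambda(I,U)\ge p|I||U|$ on $\mathcal R_r$. Corollary~C.2 of
\citet{elsaa} requires $pn>8\log(en/R)$. Corollary~\ref{cor:indep} shows that
$pn=(1+o(1))\log(n/R)$ is the correct threshold as $n/R\to\infty$.

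\section{Future Work}

\paragraph{Very small rank budgets.}
Theorem~\ref{thm:lower} fixes $\kappa$ and $r/n$ before $n$ grows, and it uses
correlated hyperplanes. It does not decide whether $O(\kappa_0^{-1}\log n)$
tables always suffice for $r=0$.

\paragraph{Conditioning.}
Our statements concern exact rank. They give no lower bound on the least
singular value of \eqref{eq:fused}.

\section{Conclusion}

Full rank of hybrid attention requires neither independent collisions nor freely
chosen entries. For almost every input, the rank with a RACE branch is
determined by the matching number of the support. The worst-case number of
tables has order $\kappa_r^{-2}\log(n/R)$ in the regime of
Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}\small
\bibitem[Alon and Roichman(1994)]{ar} N.~Alon and Y.~Roichman. Random Cayley
graphs and expanders. \emph{Random Structures \& Algorithms}, 1994.
\bibitem[Azarmehr et~al.(2026)]{abv} A.~Azarmehr, A.~Blum, and A.~Vakilian.
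Stochastic matchings and maximality. arXiv:2612.09257, 2026.
\bibitem[Boyd et~al.(2006)]{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms. \emph{IEEE Trans.\ Inform.\ Theory}, 2006.
\bibitem[Charikar(2002)]{charikar} M.~Charikar. Similarity estimation techniques
from rounding algorithms. \emph{STOC}, 2002.
\bibitem[Chen et~al.(2021)]{chen} B.~Chen, T.~Dao, E.~Winsor, Z.~Song, A.~Rudra,
and C.~R\'e. Scatterbrain: Unifying sparse and low-rank attention.
\emph{NeurIPS}, 2021.
\bibitem[Erd\H{o}s and R\'enyi(1964)]{er} P.~Erd\H{o}s and A.~R\'enyi. On random
matrices. \emph{Publ.\ Math.\ Inst.\ Hungar.\ Acad.\ Sci.}, 1964.
\bibitem[Fujishige(1980)]{fujishige} S.~Fujishige. Lexicographically optimal
base of a polymatroid with respect to a weight vector.
\emph{Math.\ Oper.\ Res.}, 1980.
\bibitem[Glebov et~al.(2018)]{gls} R.~Glebov, Z.~Luria, and M.~Simkin. Perfect
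matchings in random subgraphs of regular bipartite graphs. arXiv:1805.06944,
2018.
\bibitem[Goel et~al.(2010)]{gkk} A.~Goel, M.~Kapralov, and S.~Khanna. Perfect
matchings via uniform sampling in regular bipartite graphs.
\emph{ACM Trans.\ Algorithms}, 2010.
\bibitem[Hartfiel and Loewy(1984)]{hartfiel} D.~J. Hartfiel and R.~Loewy. A
determinantal version of the Frobenius--K\"onig theorem.
\emph{Linear and Multilinear Algebra}, 1984.
\bibitem[Heidari et~al.(2026)]{elsaa} M.~Heidari, M.~M. Rahimi, and J.~Moon.
ELSAA: Efficient low-rank and sparse attention approximation for training
Transformers. arXiv:2607.20214, 2026.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.
\bibitem[Joshi et~al.(2026)]{race} S.~Joshi et~al. RACE attention. 2026.
\bibitem[Murota(2000)]{murota} K.~Murota. \emph{Matrices and Matroids for
Systems Analysis}. Springer, 2000.
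\bibitem[Olesker-Taylor and Zanetti(2021)]{otz} S.~Olesker-Taylor and
L.~Zanetti. Geometric bounds on the fastest mixing Markov chain.
arXiv:2111.05816, 2021.
\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry
of Banach spaces. \emph{Lecture Notes in Math.}\ 1206, 1986.
\bibitem[Rybarczyk(2009)]{ryb} K.~Rybarczyk. Sharp threshold functions for the
random intersection graph via coupling method. arXiv:0910.0749, 2009.
\bibitem[Sauerwald and Sun(2012)]{ss} T.~Sauerwald and H.~Sun. Tight bounds for
randomized load balancing on arbitrary network topologies. arXiv:1201.2715,
2012.
\end{thebibliography}

\appendix

\section{Proofs of the Rank Guarantees}\label{app:upper}

We first show that the kernel entries are algebraically independent over the
features, which reduces rank to matchings. We then attach a quadratic potential
to the support. Its level sets are Hall rectangles, and this lets us bound the
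progress made by a fresh table.

\subsection{Algebraic independence and full spark}

\begin{lemma}[Kernel entries are independent over the features]\label{lem:trans}
Let $a,b:\R^{n\times d_h}\to\R^m$ be Borel. For almost every $(Q,K)$, the $n^2$
numbers $\exp(Q_i^\top K_j)$ are algebraically independent over the field
$\mathbb Q(a(Q),b(K))$.
\end{lemma}

\begin{proof}
We start with independence over $\mathbb Q$, for any number of tokens. A nonzero
rational polynomial in the kernel entries is an analytic function
$\sum_Jc_J\exp(\sum_{i,j}J_{ij}Q_i^\top K_j)$. Distinct exponent matrices $J$
give distinct bilinear forms. Choose a point at which these forms take distinct
values, and multiply $Q$ by $t\to\infty$. One term dominates, so the function is
nonzero and has a null zero set. There are countably many such polynomials.

Now let $\mathcal X$ be the set where the lemma fails. It is Borel, because a
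dependence is witnessed by an integer polynomial in $a(Q)$, $b(K)$ and the kernel
entries. Suppose it has Gaussian measure $p>0$. Take $k>2m$ and independent
Gaussian matrices $Q^1,\dots,Q^k,K^1,\dots,K^k$. By two applications of Jensen's
inequality, all $k^2$ pairs $(Q^s,K^t)$ lie in $\mathcal X$ with probability at
least $p^{k^2}$. On that event, the field generated by all $a(Q^s)$, all
$b(K^t)$ and all $k^2n^2$ kernel entries has transcendence degree at most
\[
2mk+k^2(n^2-1)<k^2n^2 .
\]
This contradicts the first paragraph, applied to $kn$ tokens.
\end{proof}

\begin{lemma}[RACE has full spark]\label{lem:race}
For almost every choice of hyperplanes, the RACE kernel equals
$\sum_{a=1}^rc_a\chi_a(x)\chi_a(y)$ with $r=1+L_0(2^{\gamma_0}-1)$, positive
$c_a$, and linearly independent analytic functions $\chi_a$. This factorization
has full spark at almost every $(Q,K)$.
\end{lemma}

\begin{proof}
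Put $\tau_{\ell t}(x)=\tanh(\beta\tanh((W^{(\ell)}x)_t))$. The softmax factors as
$\phi_v^{(\ell)}=\prod_t(1+v_t\tau_{\ell t})/2$, so
\[
\langle\phi^{(\ell)}(x),\phi^{(\ell)}(y)\rangle
=2^{-\gamma_0}\prod_t\bigl(1+\tau_{\ell t}(x)\tau_{\ell t}(y)\bigr).
\]
The $\chi_a$ are thus the constant $1$ and the products
$\prod_{t\in T}\tau_{\ell t}$ with $T\ne\emptyset$. It suffices to show that the
$\tau_{\ell t}$ satisfy no polynomial relation.

Almost surely, the numbers $w_{\ell t}=|W^{(\ell)}_{t1}|$ are linearly
independent over $\mathbb Q$. For $s>0$ we have
$\tau_{\ell t}(se_1)=\pm F(e^{-2w_{\ell t}s})$, where
$F(y)=\tanh(\beta\frac{1-y}{1+y})$ is analytic and nonconstant near $0$. A
nonzero polynomial in the functions $\pm F(y_{\ell t})$ of separate variables is
a nonzero convergent power series. After substituting
$y_{\ell t}=e^{-2w_{\ell t}s}$, its monomials decay at distinct rates. The
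slowest one dominates as $s\to\infty$, so there is no relation.

By linear independence, $\det(\chi_a(x_i))_{i,a\le r}$ is a nonzero analytic
function of $x_1,\dots,x_r$. It is therefore nonzero almost everywhere.
\end{proof}

\subsection{A quadratic potential for the deficiency}

Let $G$ be a bipartite graph with $N$ rows and $N$ columns. We use $i$ for rows,
$j$ for columns and $v$ for either. Define
\[
\Phi(G):=\min_{w\in\R_{\ge0}^{G}}\ \sum_v\bigl(1-w(v)\bigr)^2,
\qquad w(v):=\sum_{e\ni v}w_e .
\]
The minimum is attained, since a finitely generated cone is closed. Fix a
minimizer and put $f_i:=1-w(i)$ and $f_j:=w(j)-1$. Then $\Phi(G)=\sum_vf_v^2$.
For another graph $H$ on these vertices, let
\[
\mathcal E_H:=\max_{M\subseteq H\text{ matching}}\ \sum_{(i,j)\in M}(f_i-f_j)_+^2 .
\]

\begin{lemma}[Properties of the potential]\label{lem:pot}
\leavevmode
\begin{enumerate}
\item[(a)] Every edge $(i,j)\in G$ satisfies $f_i\le f_j$.
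\item[(b)] In each level set $\{f=t\}$, the number of rows minus the number of
columns is $t\,|\{f=t\}|$. In particular, $|f_v|\le1$ and $\sum_vf_v=0$.
\item[(c)] $d(G)^2\le N\Phi(G)/2$.
\item[(d)] $\Phi(G\cup H)\le\Phi(G)-\mathcal E_H/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of the objective in $w_{ij}$ is $2(f_j-f_i)$. Optimality gives
(a), with equality if $w_{ij}>0$. Hence no edge of positive weight leaves a level
set. If $\{f=t\}$ has $a$ rows and $b$ columns, its total weight is
$a(1-t)=b(1+t)$, which is (b).

A row set $I$ with neighborhood $J$ satisfies
$\sum_I(1-f_i)\le\sum_J(1+f_j)$. Therefore
\[
|I|-|J|\le\sum_{v\in I\cup J}f_v\le\tfrac12\|f\|_1\le\tfrac12\sqrt{2N\Phi(G)},
\]
and Hall's theorem gives (c). For (d), add weight $(f_i-f_j)_+/2$ to each edge of
a maximizing matching. Each edge lowers the objective by $(f_i-f_j)_+^2/2$.
\end{proof}

\subsection{Cheeger inequalities for Hall rectangles}

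\begin{lemma}[Coarea bound for matchings]\label{lem:coarea}
Assign real numbers $x_i$ to the rows and $y_j$ to the columns. Let
$\varphi\ge0$ be continuous with at most one zero. Then
\[
\int\varphi(t)\,\nu\bigl(\{(i,j)\in H:y_j\le t<x_i\}\bigr)\,dt
\le\max_{M\subseteq H\text{ matching}}\ \sum_{(i,j)\in M}
\Bigl(\int_{y_j}^{x_i}\varphi\Bigr)_+ .
\]
\end{lemma}

\begin{proof}
A change of variables reduces the claim to $\varphi=1$. By linear programming
duality for weighted bipartite matching (Egerv\'ary's theorem), there are
$z_v\ge0$ whose sum is the right side and which satisfy $z_i+z_j\ge x_i-y_j$ on
$H$. The edges with $y_j\le t<x_i$ are covered by
\[
\{i:x_i-z_i\le t<x_i\}\cup\{j:y_j\le t<y_j+z_j\}.
\]
The size of this cover bounds the matching number and integrates to $\sum_vz_v$.
\end{proof}

An \emph{$s$-augmented graph} is obtained from a subset of $[n]\times[n]$ by
adding $s$ rows and $s$ columns, each joined to the whole opposite side. Tables
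have no edges at the added vertices.

\begin{lemma}[Quadratic and cubic progress]\label{lem:cheeger}
Let $G$ be a fixed $s$-augmented graph, and suppose $\kappa_s\ge\eta>0$. Then
\[
\E\,\mathcal E_H\ge\frac{\eta^2}{8}\sum_vf_v^2
\qquad\text{and}\qquad
\E\,\mathcal E_H\ge2^{-20}\eta\sum_v|f_v|^3 .
\]
\end{lemma}

\begin{proof}
\emph{Level rectangles.} Put $N=n+s$ and
\[
I_t=\{i:f_i>t\},\quad U_t=\{j:f_j\le t\},\quad
m(t)=\min\{|I_t|,|U_t|\},\quad\Psi(t)=|I_t|+|U_t|-N.
\]
By Lemma~\ref{lem:pot}(b), $\Psi(t)=\sum_{f_v>t}f_v=-\sum_{f_v\le t}f_v$. Using
the first sum for $t\ge0$ and the second for $t<0$, we get
\begin{equation}\label{eq:slack}
\Psi(t)\ge|t|\,m(t),\qquad\text{and}\qquad\Psi(t)>0\text{ if }m(t)>0 .
\end{equation}
By Lemma~\ref{lem:pot}(a), $G$ has no edge in $I_t\times U_t$. If $m(t)>0$, these
sets therefore contain no added vertex, and $(I_t,U_t)\in\mathcal R_s$. Thus
$\mu(I_t,U_t)\ge\eta\,m(t)$ for all $t$.

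We have $|\{f>t\}|=2|I_t|-\Psi(t)$ and $|\{f\le t\}|=2|U_t|-\Psi(t)$, so $2m(t)$
is at least the smaller of these two numbers. If $t_0$ is a median of $f$, it
follows that for $\varphi\ge0$,
\begin{equation}\label{eq:median}
\int\varphi(t)m(t)\,dt\ge\frac12\sum_v\Bigl|\int_{t_0}^{f_v}\varphi\Bigr| .
\end{equation}

\emph{The quadratic bound.} Take $\varphi(t)=2|t-t_0|$ and let
$V=\sum_v(f_v-t_0)^2$. Since $f$ has mean zero, $V\ge\sum_vf_v^2$. By convexity,
\[
\Bigl(\int_{f_j}^{f_i}\varphi\Bigr)_+\le(f_i-f_j)_+\bigl(|f_i-t_0|+|f_j-t_0|\bigr).
\]
By Cauchy--Schwarz, the sum of these terms over a matching is at most
$\sqrt{2V\mathcal E_H}$. Lemma~\ref{lem:coarea} and \eqref{eq:median} give
$\eta V/2\le\E\sqrt{2V\mathcal E_H}$. Hence $\E\,\mathcal E_H\ge\eta^2V/8$.

\emph{The cubic bound.} We use the slack in \eqref{eq:slack} to discard columns
close to the threshold. Let $\tau=1/768$ and $T=\sum_v|f_v|^3$, and set
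\[
y_j=f_j+\tau f_j^2,\qquad U'_t=\{j:y_j\le t\},\qquad b(t)=|U_t\setminus U'_t| .
\]
For $t\ne0$ we claim that
\begin{equation}\label{eq:band}
\mu(I_t,U'_t)\ge\eta\bigl(m(t)-b(t)/|t|\bigr).
\end{equation}
We may assume that the right side is positive. Then $m(t)>0$, so $|t|\le1$, and
$b(t)<|t|m(t)\le\Psi(t)$. Hence $(I_t,U'_t)\in\mathcal R_s$ and
$\mu(I_t,U'_t)\ge\eta(m(t)-b(t))$, which implies \eqref{eq:band}.

We have $|a^3-a'^3|\ge|a-a'|^3/4$ for real $a,a'$. Also
$\|f\|_3\le2\|f-t_0\|_3$, because $f$ has mean zero. So \eqref{eq:median} gives
$\int t^2m(t)\,dt\ge T/192$. Column $j$ is counted in $b(t)$ on an interval of
length $\tau f_j^2$ on which $|t|\le2|f_j|$. Hence
$\int|t|b(t)\,dt\le2\tau T=T/384$, and
\[
\int t^2\mu(I_t,U'_t)\,dt\ge\eta T/384 .
\]
If $y_j<f_i$, then $g:=f_i-f_j$ lies in $(\tau f_j^2,2]$. For $t\in[y_j,f_i]$,
\[
t^2\le2f_j^2+2g^2\le(2/\tau+4)g=1540\,g,
\]
so $\int_{y_j}^{f_i}t^2dt\le1540g^2$. Lemma~\ref{lem:coarea} with $x_i=f_i$ and
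$\varphi(t)=t^2$ now gives $1540\,\E\,\mathcal E_H\ge\eta T/384$. Finally,
$1540\cdot384<2^{20}$.
\end{proof}

\subsection{Proof of the exact rank proposition}

We use the K\"onig--Egerv\'ary theorem for mixed matrices
\citep[Section~4.2]{murota}. Let $C$ be an $n\times n$ matrix over a field
$\mathbb F$, and let the nonzero entries of the $n\times n$ matrix $T$ be
algebraically independent over $\mathbb F$. The theorem states that
\begin{equation}\label{eq:mixed}
\rank(C+T)=\min\{2n-|I|-|U|+\rank C_{I,U}:\ T_{I,U}=0\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $\mathbb F$ be generated over $\mathbb Q$ by the entries of $B$ and $A$, the
gates, the $\lambda_i$ and $\varepsilon$. By Lemma~\ref{lem:trans}, outside a
null set the entries of $M^\star$ are algebraically independent over
$\mathbb F$. Then \eqref{eq:mixed} gives \eqref{eq:exact} for $S_\Omega+BA$.

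In $\widehat P$, the rows of $BA$ are multiplied by nonzero elements of
$\mathbb F$, which changes the rank of no submatrix. The sparse entries become
$y_{ij}=\psi_i(d_{\mathrm{sp},i})M^\star_{ij}$ for $(i,j)\in\Omega$, where
\[
\psi_i(z)=\frac{g_{\mathrm{sp},i}\,z}
{(z+\lambda_id_{\mathrm{lr},i}+\varepsilon)(z+\varepsilon)}\in\mathbb F(z).
\]
In a nonempty row, $\sum_jy_{ij}$ is the value at $d_{\mathrm{sp},i}$ of the
nonconstant rational function $z\psi_i(z)$. So $d_{\mathrm{sp},i}$ is algebraic
over $\mathbb F(y)$, and hence so is each $M^\star_{ij}$ with
$(i,j)\in\Omega$. Thus $\mathbb F(y)$ has transcendence degree $|\Omega|$ over
$\mathbb F$, and \eqref{eq:mixed} applies again.

Under full spark, Sylvester's inequality gives
\[
\rank(BA)_{I,U}\ge\min\{|I|,r\}+\min\{|U|,r\}-r\ge\min\{r,|I|+|U|-n\}.
\]
By \eqref{eq:hall} and \eqref{eq:exact}, $n-\rank\widehat M\le(d(\Omega)-r)_+$.
The reverse inequality follows from \eqref{eq:exact} and $\rank BA\le r$. The
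assertion about RACE is Lemma~\ref{lem:race}.
\end{proof}

\subsection{Proof of the main full-rank theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second term of \eqref{eq:main} follows from \eqref{eq:hall}, and the last
assertion follows from Proposition~\ref{prop:rank}. For the first term, assume
$\kappa_r>0$ and set
\[
\eta=\kappa_r/2,\qquad k=\lfloor\eta R\rfloor\le r,\qquad s=r-k,\qquad N=n+s .
\]
We first check that $\kappa_s\ge\eta$. Any $(I,U)\in\mathcal R_s$ can be enlarged
to a pair $(I',U')\in\mathcal R_r$ by adding at most $k$ vertices. Put
$m'=\min\{|I'|,|U'|\}\ge R$. Deleting a vertex lowers a matching number by at
most one, so
\[
\mu(I,U)\ge2\eta m'-k\ge\eta m'\ge\eta\min\{|I|,|U|\}.
\]

Let $G_\ell$ be the $s$-augmentation of $H_1\cup\dots\cup H_\ell$. Put
$X_\ell=\Phi(G_\ell)/(2N)\in[0,1]$ and $\sigma_\ell=(\E X_\ell)^{1/2}$. The table
$H_{\ell+1}$ is independent of $G_\ell$. Average the two bounds of
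Lemma~\ref{lem:cheeger}, use $\sum_v|f_v|^3\ge2NX_\ell^{3/2}$, and apply
Lemma~\ref{lem:pot}(d). This gives
\[
\E[X_{\ell+1}\mid G_\ell]\le X_\ell-2^{-22}\bigl(\eta^2X_\ell+\eta X_\ell^{3/2}\bigr).
\]
By Jensen's inequality and $\sqrt{1-x}\le1-x/2$,
\[
\sigma_{\ell+1}\le\sigma_\ell\bigl(1-a\eta(\eta+\sigma_\ell)\bigr),\qquad a=2^{-23}.
\]
As long as $\sigma_{\ell+1}>0$, the inequality $1/(1-x)\ge1+x$ turns this into
\[
1+\frac{\eta}{\sigma_{\ell+1}}\ge(1+a\eta^2)\Bigl(1+\frac{\eta}{\sigma_\ell}\Bigr).
\]
Hence $\sigma_L\le\eta/(Y-1)$, where $Y=(1+a\eta^2)^L$.

Augmentation gives each nonempty row set $s$ new neighbors. So $d(\Omega)\ge R$
implies $d(G_L)\ge R-s=k+1>\eta R$. By Lemma~\ref{lem:pot}(c) and Markov's
inequality,
\[
\Pb[d(\Omega)>r]\le\frac{N^2\sigma_L^2}{\eta^2R^2}\le\frac{4n^2}{R^2(Y-1)^2}.
\]
For $Y\ge3$ this is at most $9(n/R)^2Y^{-2}$, and for $Y<3$ the latter quantity
exceeds one. Finally, $Y^2\ge e^{a\eta^2L}=e^{c\kappa_r^2L}$.
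\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We construct tables that each forget a fraction $1/D$ of the directions of a
Gaussian space. This gives every cut conductance at least of order $D^{-1/2}$.
The projections used by different tables typically commute, however. A fixed
unit vector then retains length $(1-1/D)^{L/2}$ in the directions that no table
forgets.

Fix integers $D\ge2$ and $m\ge1$, and give $E=(\R^D)^{\otimes m}$ its standard
Gaussian measure. Integrals and $L^p$ norms refer to this measure. Let
$\theta=(p,g)$ be uniform on $[m]\times\{\pm D^{-1/2}\}^D$. Let $P_\theta$ be the
orthogonal projection that acts as $gg^\top$ in tensor position $p$ and as the
identity elsewhere. Write $\Pi_\theta$ for conditional expectation given
$(\Id-P_\theta)x$.

We use the following standard facts \citep{janson}. The Hermite chaos of degree
$k$ is isometric to the symmetric part of $E^{\otimes k}$, on which $\Pi_\theta$
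acts as $(\Id-P_\theta)^{\otimes k}$. The Ornstein--Uhlenbeck operator $T_t$
multiplies this chaos by $e^{-kt}$ and is a contraction on $L^1$. By Mehler's
formula, $|\nabla T_tu|\le(2t)^{-1/2}\|u\|_\infty$. We also use the inequality of
\citet{pisier}: in any dimension, smooth Lipschitz functions satisfy
$\int|v-\int v|^4\le3(\pi/2)^4\int|\nabla v|^4$.

\subsection{Isoperimetry of random tensor projections}

\begin{lemma}[Gap on each chaos]\label{lem:gap}
If $\phi$ lies in the chaos of degree $k\ge1$, then
$\E_\theta\|\phi-\Pi_\theta\phi\|_2^2\ge\frac15\min\{1,k/D\}\|\phi\|_2^2$.
\end{lemma}

\begin{proof}
Fix $p$. On $E^{\otimes k}$, let $J_{ab}=\sum_{s=1}^k(e_ae_b^\top)^{(s)}$, where
the superscript means action in position $p$ of the $s$-th copy of $E$. Put
\[
Z:=\sum_{s=1}^kP_\theta^{(s)}=\frac kD\,\Id+\sum_{a<b}g_ag_b(J_{ab}+J_{ba}).
\]
Then $Z\Pi_\theta=0$ and $\E_gZ=(k/D)\Id$. The operator $\sum_{a,b}J_{ab}J_{ba}$
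is $kD\,\Id$ plus $k(k-1)$ operators that each swap two tensor factors. Its norm
is therefore at most $kD+k^2$. Since $J_{ba}=J_{ab}^\top$, we have
$(J_{ab}+J_{ba})^2\preceq2(J_{ab}J_{ba}+J_{ba}J_{ab})$. Hence
\[
\E_gZ^2=\frac{k^2}{D^2}\Id+\frac1{D^2}\sum_{a<b}(J_{ab}+J_{ba})^2
\preceq\frac{2kD+3k^2}{D^2}\,\Id .
\]
Apply Cauchy--Schwarz to
$(k/D)\|\phi\|_2^2=\E_g\langle Z\phi,\phi-\Pi_\theta\phi\rangle$. This gives
$\E_g\|\phi-\Pi_\theta\phi\|_2^2\ge\frac{k}{2D+3k}\|\phi\|_2^2$, which implies
the claim.
\end{proof}

\begin{lemma}[Expansion of order $D^{-1/2}$]\label{lem:iso}
There is an absolute $c_1\in(0,1]$ such that every measurable $u:E\to[0,1]$ with
mean $\bar u$ satisfies
\[
\E_\theta\int\Pi_\theta u\,(1-\Pi_\theta u)\ge c_1D^{-1/2}\,\bar u(1-\bar u).
\]
\end{lemma}

\begin{proof}
Implicit constants are absolute. Let $V$ be the variance of $u$. We first show
\begin{equation}\label{eq:l1}
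\E_\theta\|u-\Pi_\theta u\|_1\gtrsim D^{-1/2}V .
\end{equation}
Assume $V>0$. If degrees above $D$ carry at least half of $V$, then
Lemma~\ref{lem:gap} and $|u-\Pi_\theta u|\le1$ bound the left side below by
$V/10$. Otherwise, since $\sum_{j\ge0}2^{-j/3}<5$, there is a power of two
$k\le D$ such that the degrees in $[k,2k)$ carry variance at least
$k^{-1/3}V/10$. Put $v=T_{1/k}u$ and $W_\theta=v-\Pi_\theta v$. By
Lemma~\ref{lem:gap},
\[
\E_\theta\int W_\theta^2\gtrsim k^{2/3}V/D .
\]
We have $|\nabla v|^2\le k$ and
$\int|\nabla v|^2\le V\sup_jje^{-2j/k}\le kV$. For $z\in E$, let $z_1,\dots,z_D$
be its slices in position $p$. Then $|P_\theta z|=|\sum_ag_az_a|$, and expanding
the fourth power gives $\E_\theta|P_\theta z|^4\le3|z|^4/D^2$. Pisier's
inequality on each translate of the range of $P_\theta$ yields
\[
\E_\theta\int W_\theta^4\lesssim\E_\theta\int|P_\theta\nabla v|^4
\lesssim k^2V/D^2 .
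\]
By H\"older's inequality,
\[
\E_\theta\int|W_\theta|\ge
\frac{(\E_\theta\int W_\theta^2)^{3/2}}{(\E_\theta\int W_\theta^4)^{1/2}}
\gtrsim D^{-1/2}V .
\]
Since $W_\theta=T_{1/k}(u-\Pi_\theta u)$, this proves \eqref{eq:l1}.

A $[0,1]$-valued variable with mean $a$ has mean absolute deviation at most
$2a(1-a)$. So the left side of the lemma is at least half the left side of
\eqref{eq:l1}. By Jensen's inequality it is also at least $\int u(1-u)$. The
identity $\bar u(1-\bar u)=V+\int u(1-u)$ completes the proof.
\end{proof}

\subsection{The hard hash family}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Put
\[
D=\lfloor(c_1/(40\kappa))^2\rfloor,\quad h=c_1D^{-1/2},\quad\xi=h/100,\quad
L_*=\tfrac D2\log(1/\alpha),\quad m=\lceil L_*^2/\delta\rceil .
\]
For small enough $c_0$ we have $D\ge2$, $h/40\ge\kappa$,
$L_*\ge c_0\kappa^{-2}\log(1/\alpha)$ and $\sqrt\alpha<1/400$. Set
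$r'=\lceil hr\rceil\le r$ and $n'=n-(r-r')\ge n/2$. Terms $O(1)$ may depend on
$\kappa,\alpha,\delta$ but not on $n$.

\emph{Construction.} Let $e=e_1^{\otimes m}$. Let $\mathcal Z$ be the finite set
of vectors $\prod_{\theta\in\Theta}(\Id-P_\theta)e$, where $\Theta$ ranges over
sets of indices with distinct positions, including the empty set. These vectors
are nonzero. Table $\theta$ hashes a point $x\in E$ to
\[
\bigl(\sign\langle z,x\rangle:\ z\in\mathcal Z,\ P_\theta z=0\bigr),
\]
which is a function of $(\Id-P_\theta)x$.

The hyperplanes $z^\perp$, $z\in\mathcal Z$, divide $E$ into finitely many open
cells. Let cell $C$ have measure $p_C>0$, and let $s_C$ be the sign of
$\langle e,\cdot\rangle$ on it. Place $n'p_C(1+\xi s_C)+O(1)$ queries and
$n'p_C(1-\xi s_C)+O(1)$ keys in $C$, rounding so that both totals are $n'$. For
large $n$, each count lies between $(1-2\xi)n'p_C$ and $(1+2\xi)n'p_C$. Call
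these tokens \emph{active}. Add $r-r'$ further queries and $r-r'$ further keys,
each always alone in its bucket.

\emph{Conductance.} Let $I',U'$ be sets of active queries and keys with
$|I'|+|U'|>n'$. We claim that
\begin{equation}\label{eq:active}
\mu(I',U')\ge\frac h{40}\min\{|I'|,|U'|\}+\frac18\bigl(|I'|+|U'|-n'\bigr).
\end{equation}
The argument uses only the two-sided bound on the counts, so by symmetry assume
$|I'|\le|U'|$. On each cell, let $u$ be the fraction of its queries in $I'$ and
$v$ the fraction of its keys in $U'$. Each bucket $\mathsf b$ is a union of
cells and is determined by $(\Id-P_\theta)x$, up to null sets. So table $\theta$
has a matching in $I'\times U'$ of size at least
\[
\frac{n'}2\sum_{\mathsf b}\min\Bigl\{\int_{\mathsf b}u,\int_{\mathsf b}v\Bigr\}
\ge\frac{n'}2\int\Pi_\theta u\,\Pi_\theta v .
\]
For $a,b\in[0,1]$ we have $2ab\ge a(1-a)+a+b-1$, because the difference is
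$(a+b-1)^2+b(1-b)$. Lemma~\ref{lem:iso} therefore gives
\begin{equation}\label{eq:bracket}
\mu(I',U')\ge\frac{n'}4\bigl[h\,\bar u(1-\bar u)+\bar u+\bar v-1\bigr].
\end{equation}
Put $\iota=|I'|/n'$ and $\zeta=(|I'|+|U'|-n')/n'$. The bounds on the counts give
\[
(1-2\xi)\iota\le\bar u\le(1+3\xi)\iota,\qquad1-\bar v\le(1+3\xi)(\iota-\zeta).
\]
Hence $\bar u+\bar v-1\ge\zeta-5\xi\iota=\zeta-h\iota/20$. If $\iota\le2/3$, then
$\bar u(1-\bar u)\ge\iota/4$. If $\iota>2/3$, then $\zeta\ge2\iota-1>1/3$. In
both cases the bracket in \eqref{eq:bracket} is at least $h\iota/10+\zeta/2$.
This proves \eqref{eq:active}.

Now let $(I,U)\in\mathcal R_r$, with active parts $I',U'$. Then
$|I'|+|U'|-n'>r'\ge hr$ and $\min\{|I|,|U|\}\le\min\{|I'|,|U'|\}+r$. So
\eqref{eq:active} gives $\kappa_r\ge h/40\ge\kappa$.

\emph{Deficiency.} Let $L\le L_*$. With probability at least
$1-L^2/m\ge1-\delta$, the sampled indices $\theta_1,\dots,\theta_L$ have
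distinct positions. Their projections then commute, and
$z=\prod_\ell(\Id-P_{\theta_\ell})e\in\mathcal Z$ satisfies
\[
P_{\theta_\ell}z=0\ \text{ for all }\ell,\qquad
\langle z,e\rangle=|z|^2=(1-1/D)^L\ge e^{-2L/D}\ge\alpha .
\]
Every sampled hash records $\sign\langle z,x\rangle$, so no collision crosses
$z^\perp$. The Gaussians $\langle e,x\rangle$ and $\langle z,x\rangle$ have
correlation $|z|$. On the positive side of $z^\perp$, active queries therefore
outnumber active keys by
\[
\xi n'\int\sign\langle e,x\rangle\sign\langle z,x\rangle+O(1)
=\frac2\pi\,\xi n'\arcsin|z|+O(1)\ge\frac{h\sqrt\alpha}{400}\,n-O(1).
\]
For large $n$ this exceeds $h\alpha n+1\ge r'$. Together with the $r-r'$
isolated queries, these queries violate Hall's condition by more than $r$. Thus
$d(\Omega)>r$. A matrix supported on $\Omega$ has rank at most
$\nu(\Omega)<n-r$, which gives the last assertion.
\end{proof}

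\section{Explicit High-Probability Corollaries}\label{app:cor}

We state these results for $d(\Omega)$. Proposition~\ref{prop:rank} converts
each into a rank statement.

\subsection{Shared hyperplanes}

Suppose a table hashes $x$ to the signs of $\gamma\ge1$ independent Gaussian
linear forms, shared by all tokens. Nonzero vectors $x,y$ agree on one sign with
probability $\rho(x,y)=1-\angle(x,y)/\pi$ \citep{charikar}. Assume that all
$\rho_{ij}:=\rho(Q_i,K_j)$ are positive, and define
\[
b_{ij}:=1+\sum_z\Bigl(\frac{\rho_{ij}+\rho(Q_i,z)+\rho(K_j,z)-1}{2\rho_{ij}}\Bigr)^\gamma,
\qquad\omega:=\min_{i,j}\frac{n\rho_{ij}^\gamma}{b_{ij}},
\]
where $z$ runs over the other $2n-2$ queries and keys.

\begin{corollary}[Angular certificate]\label{cor:angular}
For this hash family, $\E\,d(\Omega)^2\le n^2e^{-\omega L/4}$. In particular,
\[
\Pb[d(\Omega)>r]\le(n/R)^2e^{-\omega L/4}.
\]
If the queries and keys are independent standard Gaussian vectors, then
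$\omega\ge\frac16\min\{1,n2^{-\gamma}\}$ with probability at least
$1-4n^2e^{-d_h/(72\gamma^2)}$.
\end{corollary}

\begin{proof}
Among three signs, either one pair agrees or all three pairs do. So $x,y,z$ all
agree on one sign with probability $(\rho(x,y)+\rho(x,z)+\rho(y,z)-1)/2$. Given
that $Q_i$ and $K_j$ collide, the expected size of their bucket is therefore
$b_{ij}+1$. Choose a uniform maximum matching in every bucket. With $a$ queries
and $a'$ keys, each pair is chosen with probability
$1/\max\{a,a'\}\ge1/(a+a'-1)$. By Jensen's inequality, $(i,j)$ is chosen with
probability at least $\rho_{ij}^\gamma/b_{ij}\ge\omega/n$.

Use the potential without augmentation. Let $X,X'$ be the values of $f$ at two
independent uniform vertices. By Lemma~\ref{lem:pot}(b), $\E X=0$ and
\[
\frac1{n^2}\sum_{i,j}(f_i-f_j)_+^2=\E\bigl[(1+X)(1-X')(X-X')_+^2\bigr]
=\E X^2+\E(X-X')_+^3+(\E X^2)^2\ge\frac{\Phi}{2n}.
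\]
The second equality uses $(1+X)(1-X')=1+(X-X')-XX'$ and symmetry. Hence
$\E\,\mathcal E_H\ge\omega\Phi/2$, and each table multiplies $\E\Phi$ by at most
$1-\omega/4$. Since $\Phi(\emptyset)=2n$, Lemma~\ref{lem:pot}(c) gives the first
claim.

For Gaussian tokens, each pair satisfies
$\Pb[|\cos\angle(x,y)|>t]\le2e^{-d_ht^2/2}$. Take $t=1/(6\gamma)$. With the
stated probability, $|\rho-\frac12|\le1/(12\gamma)$ for all pairs. Then
$\frac562^{-\gamma}\le\rho_{ij}^\gamma\le e^{1/6}2^{-\gamma}$, and every triple
collides with probability at most $e^{1/2}4^{-\gamma}$. Thus
$b_{ij}\le1+4n2^{-\gamma}$, which gives the bound on $\omega$.
\end{proof}

On this event, with $\gamma=\lceil\log_2n\rceil$, we have $\omega\ge1/12$ and
each table has $O(n)$ entries in expectation.

\subsection{The sharp constant for independent collisions}

\begin{corollary}[Independent entries]\label{cor:indep}
Suppose $H$ has independent entries with probabilities $\pi_{ij}$, and that
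$L\sum_{I\times U}\pi_{ij}\ge p|I||U|$ on $\mathcal R_r$. Let $t=pn\ge1$ and
$\chi=e^2t\max\{(n/R)e^{-t},2e^{-t/2}\}$. If $\chi\le1/2$, then
\[
\Pb[d(\Omega)>r]\le4\chi^R .
\]
\end{corollary}

The hypothesis follows from $\Lambda(I,U)\ge p|I||U|$, since
$q_{ij}\le L\pi_{ij}$. It also holds with $p=\kappa_rL/n$, since
$\mu(I,U)\le\sum_{I\times U}\pi_{ij}$.

\begin{proof}
By monotonicity we may lower each $q_{ij}$ to $1-e^{-L\pi_{ij}}$. Failure gives
an empty rectangle with $|I|+|U|=n+R$. At the cost of a factor of two, assume
$k:=|I|\le(n+R)/2$. Then $k\ge R$, and $I$ has at most $k-R$ neighbors.

Fix $I$, and put $a_j=L\sum_{i\in I}\pi_{ij}$ and $t_k=p(n+R-k)\le t$. If
$|J|\le k-R$, then $\sum_{j\notin J}a_j\ge kt_k$. By concavity,
$1-e^{-a}\le t(1-e^{-a/t})$. The probability that the neighborhood of $I$ equals
$J$ is therefore at most
\[
t^ke^{-(1-1/t)kt_k}\prod_{j\in J}(1-e^{-a_j/t})\prod_{j\notin J}e^{-a_j/t}.
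\]
The products sum to at most one over $J$. Summing over $I$ gives
\[
\Pb[d(\Omega)>r]\le2\sum_{R\le k\le(n+R)/2}\bigl(e^2t\,(n/k)\,e^{-t_k}\bigr)^k .
\]
The base is log-convex in $k$ and is at most $\chi$ at both endpoints. A
geometric sum completes the proof.
\end{proof}

\subsection{Sharpness and technical remarks}

\begin{remark}[The constant $1$ is optimal]
Fix $\delta\in(0,1)$ and let $n/R\to\infty$. Corollary~\ref{cor:indep} gives
failure probability $o(1)$ when $pn\ge(1+\delta)\log(n/R)$. If all $q_{ij}=p$
and $pn\le(1-\delta)\log(n/R)$, the number of empty rows is binomial with mean
$n(1-p)^n\gg R$. The failure probability then tends to one.
\end{remark}

\begin{remark}[Bucket loads cannot be ignored]\label{rem:clusters}
Let $n=mb$ and $2^\gamma\ge m$. Take $2m$ orthonormal vectors, each repeated $b$
times, and use $m$ of them for queries and $m$ for keys. Distinct vectors receive
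independent uniform hashes, so $b_{ij}\le4b$ and $\omega\ge m2^{-\gamma}/4$. A
row is empty with probability $(1-2^{-\gamma})^{mL}$. Hence
\[
ne^{-8\omega L}\le\E\,d(\Omega)\le ne^{-\omega L/8},
\]
and the rate in Corollary~\ref{cor:angular} is correct up to a constant for
every $b$. Now take $m=L=1$ and $\gamma=\lceil\frac12\log_2n\rceil$. Then
$\Omega=\emptyset$ with probability $1-2^{-\gamma}\to1$. Yet all $q_{ij}$ are of
order $n^{-1/2}$, so $\Delta_r\to0$ by \citet[proof of Corollary~C.2]{elsaa}.
Thus \eqref{eq:old} does not extend to shared hyperplanes.
\end{remark}

\begin{remark}[Sorted blocks]
The non-causal sortLSH selector of ELSAA produces square diagonal blocks after
rows and columns are permuted. Its support always has a perfect matching. By
\eqref{eq:exact}, the operator \eqref{eq:fused} built from this selector is
invertible for almost every $(Q,K)$, even without full spark.
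\end{remark}

\end{document}
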